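\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\ph}{\widehat{\boldsymbol{p}}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\one}{\boldsymbol{1}_M}
\newcommand{\zero}{\boldsymbol{0}_M}
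\newcommand{\dd}{\mathrm{d}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\begin{document}

\title{A least squares proof of the chi-square limit in clustered
overdispersed goodness-of-fit of log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alonso-Revenga, Mart\'{\i}n and Pardo showed that divergence based
test-statistics for a log-linear model, divided by an estimated design effect,
are asymptotically chi-square under the model. Their setting is one of many
independent clusters, of finitely many fixed sizes, with homogeneously
overdispersed multinomial moments. This paper gives a short and self-contained
proof of that theorem, for equal and unequal cluster sizes and with possibly
different divergences for estimating and testing. Near the true probability
vector, each divergence is, up to a constant and a factor tending to one, the
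same exactly quadratic function of the parameter. The test-statistic is thereby
reduced to a residual sum of squares, with no expansion of the estimator, no
rate of convergence for it and no linearization of the model.
\end{abstract}

\noindent\textbf{Keywords}: Clustered Multinomial Data; Design Effect;
Log-linear Model; Quasi Minimum Divergence Estimator; Weighted Least Squares.

\section{Introduction\label{sec1}}

Categorical responses are often collected in groups. Families living in one
neighborhood, for instance, tend to give similar answers about their housing,
so a table pooled over neighborhoods varies more than a multinomial table with
the same total. The usual goodness-of-fit test-statistics then have to be
rescaled before they are compared with a chi-square distribution.

Consider $N$ independent clusters whose individuals are classified into $M$
cells. The table of the $\ell$-th cluster is a vector
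$\bY^{(\ell)}=(Y_1^{(\ell)},\dots,Y_M^{(\ell)})^T$ of counts adding up to the
cluster size $n_\ell$. Only two moments are specified,
\begin{equation}
\mathrm{E}[\bY^{(\ell)}]=n_\ell\bpi,\qquad
\mathrm{Var}[\bY^{(\ell)}]=\vartheta_{n_\ell}n_\ell\bS,\qquad
\vartheta_{n_\ell}=1+(n_\ell-1)\rho^2>0.\label{mom}
\end{equation}
Here $\bpi$ is the true probability vector, $\bD$ is its diagonal matrix,
$\bS=\bD-\bpi\bpi^T$, $\rho^2$ is the intracluster correlation coefficient and
$\vartheta_{n_\ell}$ is the design effect. Subject to (\ref{mom}), the
distribution of a table may depend on $\ell$ and $N$. A log-linear model is a
family
\begin{equation}
\bp(\bt)=\frac{\exp\{\bW\bt\}}{\one^T\exp\{\bW\bt\}},\qquad
\bt\in\mathbb{R}^{M_0},\quad M_0<M-1,\label{model}
\end{equation}
where $\one$ is the vector of ones and $(\one,\bW)$ has full column rank
$M_0+1$. Exponentials and logarithms of vectors are taken componentwise.

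Rescaled tests for clustered tables go back to Altham (1976), Cohen (1976),
Brier (1980) and Rao and Scott (1981, 1984). Alonso-Revenga et al.\ (2016)
assume only the moments (\ref{mom}), estimate $\bt$ with one $\phi$-divergence,
test with a second one and estimate the design effect semi-parametrically.
Their main result is that the resulting test-statistic has a
$\chi^2_{M-M_0-1}$ limit (their Theorem 2.4 for equal cluster sizes and Theorem
3.3 for unequal ones). Limits of this type are usually obtained in one of two
ways. The first expands the estimator to first order, inserts the expansion in
the linearized model and identifies an idempotent matrix; see Birch (1964),
Morales et al.\ (1995) and Cressie and Pardo (2000). Alonso-Revenga et al.\
(2016) proceed in this way, and take the expansion and the consistency of the
estimated design effect from Alonso-Revenga et al.\ (2015). The second way,
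that of Chernoff (1954) and van der Vaart (1998, Chapter 17), compares minimum
values instead of minimizers. It needs root-$N$ consistency and the convergence
of the rescaled model to its tangent space.

The proof given here borrows the comparison of minimum values from the second
approach, but needs neither of those two steps. The chi-square divergence is
the variance of a ratio of probabilities, and it can be replaced by the
variance of the logarithm of that ratio. A variance ignores the normalizing
constant in (\ref{model}), so what remains is exactly quadratic in $\bt$. The
ingredients are classical. Least squares on log-frequencies is the method of
Grizzle et al.\ (1969), and it serves as a numerical starting value in
Alonso-Revenga et al.\ (2015). The asymptotic equivalence of modified and
transformed chi-square criteria goes back to Neyman (1949) and Taylor (1953).
Weighted log-ratio variances and their closeness to chi-square distances are
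familiar in compositional data analysis (Greenacre and Lewi, 2009). The
contribution of this paper is to combine these ideas into a proof whose core
is the two displays (\ref{chain}) and (\ref{sandwich}). The only probabilistic
tools are Chebyshev's inequality, the Central Limit Theorem, the delta method,
and the Slutsky and continuous mapping theorems.

Theorems \ref{Teq} and \ref{Tuneq} below are the two forms of the main result.
All limits are taken as $N\to\infty$, under (\ref{mom}) and under the null
hypothesis of
\begin{equation}
H_0:\ \bpi=\bp(\bt_0)\text{ for some }\bt_0\qquad\text{vs.}\qquad
H_1:\ \bpi\neq\bp(\bt)\text{ for all }\bt.\label{H0}
\end{equation}

\section{Asymptotic Goodness-Of-Fit (GOF) distribution for equal cluster
sizes\label{sec2}}

Let $n_\ell=n$ for all $\ell$, with $n$ fixed, and put
\[
\ph^{(\ell)}=\frac1n\bY^{(\ell)},\qquad\bY=\sum_{\ell=1}^N\bY^{(\ell)},\qquad
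m=nN,\qquad\ph=\frac1m\bY.
\]
The tables are independent and uniformly bounded, with a common mean and
variance-covariance matrix. Lindeberg's condition therefore holds, and the
Central Limit Theorem gives
\begin{equation}
\sqrt m\,(\ph-\bpi)\toL\mathcal{N}(\zero,\vartheta\bS),\label{clt}
\end{equation}
with $\vartheta=\vartheta_n$. In particular $\ph\toP\bpi$. Events whose
probability tends to zero do not affect our conclusions, so we may suppose that
all components of $\ph$ are positive.

Let $\Phi$ be the class of convex functions $\phi$ on $(0,\infty)$ with
$\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. Such a function is positive except at
$1$. The $\phi$-divergence and the \emph{quasi minimum $\phi$-divergence
estimator} (QM$\phi$E) are
\[
\dd_\phi(\ph,\bs q)=\sum_{r=1}^Mq_r\,\phi\!\left(\frac{\widehat p_r}{q_r}\right),
\qquad\bth_\phi=\arg\min_{\bt}\dd_\phi(\ph,\bp(\bt)),
\]
with ties broken by any fixed rule. We write
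\begin{equation}
T^\phi(\bY,\bt)=\frac{2m}{\phi''(1)}\,\dd_\phi(\ph,\bp(\bt)).\label{T}
\end{equation}

For $\bv\in\mathbb{R}^M$, the number $\bv^T\bS\bv$ is the variance of the
components of $\bv$ under $\bpi$, so that
\begin{equation}
\bv^T\bS\bv=\sum_{r<s}\pi_r\pi_s(v_r-v_s)^2
=\min_{u\in\mathbb{R}}\|\bD^{1/2}(\bv-u\one)\|^2.\label{var}
\end{equation}
We shall compare (\ref{T}) with the \emph{least squares criterion}
\[
Q(\bt)=m\,(\log\ph-\bW\bt)^T\bS(\log\ph-\bW\bt).
\]
The notation $U\simeq V$ means that $U=CV$ with $C\toP1$. This equivalence
relation is preserved by products and by finite sums of non-negative terms.

\begin{lemma}
\label{L}Let $\phi\in\Phi$ and suppose that $\ph\toP\bpi$.
\begin{enumerate}
\item[(a)] If $\bt_N$ is a random sequence with $\bp(\bt_N)\toP\bpi$, then
$T^\phi(\bY,\bt_N)\simeq Q(\bt_N)$.
\item[(b)] The QM$\phi$E exists with probability tending to one, and
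$\bp(\bth_\phi)\toP\bpi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\bs q=\bp(\bt_N)$ and $x_r=\widehat p_r/q_r$. Then $x_r\toP1$,
$\sum_rq_rx_r=1$, and
\begin{equation}
\begin{split}
\frac{2}{\phi''(1)}\sum_rq_r\phi(x_r)\simeq\sum_rq_r(x_r-1)^2
&=\sum_{r<s}q_rq_s(x_r-x_s)^2\\
&\simeq\sum_{r<s}\pi_r\pi_s(\log x_r-\log x_s)^2.
\end{split}\label{chain}
\end{equation}
The first step uses $\phi(x)/(x-1)^2\to\phi''(1)/2$ as $x\to1$. The second
writes the variance of the $x_r$ under $\bs q$ in two ways. The third uses the
mean value theorem, $x_r-x_s=\xi(\log x_r-\log x_s)$ with $\xi$ between $x_r$
and $x_s$. The vector of the $\log x_r$ differs from $\log\ph-\bW\bt_N$ by a
multiple of $\one$, so the last sum is $Q(\bt_N)/m$ by (\ref{var}).

(b) The function $\psi(t)=t\phi(1/t)$ is convex (it is the perspective of
$\phi$), is zero at $1$ and positive elsewhere, and satisfies
$\dd_\phi(\ph,\bs q)=\sum_r\widehat p_r\psi(q_r/\widehat p_r)$. Fix
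$0<\varepsilon<1$. For $|t-1|\geq\varepsilon$ we have
$\psi(t)\geq c=\min\{\psi(1-\varepsilon),\psi(1+\varepsilon)\}>0$. Hence
$\dd_\phi(\ph,\bp(\bt))\geq c\min_r\widehat p_r$ outside
\[
K=\{\bt:\ |p_r(\bt)/\widehat p_r-1|\leq\varepsilon,\ r=1,\dots,M\}.
\]
The closed set $K$ is bounded, because $\log\bp(\bt)=u(\bt)\one+\bW\bt$ is
bounded on it and $(\one,\bW)$ has full column rank. Since
$\dd_\phi(\ph,\bp(\bt_0))\toP0$, with probability tending to one the value at
$\bt_0$ is below $c\min_r\widehat p_r$. The minimum is then attained, and only
in $K$. As $\varepsilon$ is arbitrary, (b) follows.
\end{proof}

Let $\bP$ be the orthogonal projection onto the orthogonal complement of the
columns of $\bD^{1/2}(\one,\bW)$. Its rank is $M-M_0-1$, and by (\ref{var})
\begin{equation}
\min_{\bt}\,(\bv-\bW\bt)^T\bS(\bv-\bW\bt)=\|\bP\bD^{1/2}\bv\|^2.\label{ls}
\end{equation}
Thus $\min_{\bt}Q(\bt)=\|\bR\|^2$, where
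\[
\bR=\sqrt m\,\bP\bD^{1/2}\log\ph=\sqrt m\,\bP\bD^{1/2}(\log\ph-\log\bpi).
\]
The two expressions agree because $\bP\bD^{1/2}\log\bp(\bt)=\zero$ for every
$\bt$.

\begin{theorem}
\label{Tls}Suppose that (\ref{clt}) holds, with $m\to\infty$ and some
$\vartheta>0$. Then $\bR\toL\mathcal{N}(\zero,\vartheta\bP)$ and, for all
$\phi_1,\phi_2\in\Phi$,
\[
T^{\phi_1}(\bY,\bth_{\phi_2})\simeq\|\bR\|^2\toL\vartheta\,\chi^2_{M-M_0-1}.
\]
\end{theorem}

\begin{proof}
The kernel of $\bS$ is spanned by $\one$, so $\bW^T\bS\bW$ is invertible and
$Q$ is minimized at $\bt^\ast=(\bW^T\bS\bW)^{-1}\bW^T\bS\log\ph$. Since
$\bS\log\bpi=\bS\bW\bt_0$, we have $\bt^\ast\toP\bt_0$. Part (a) of Lemma
\ref{L} therefore applies to $\bt^\ast$, and by part (b) it also applies to
$\bth_{\phi_2}$. Each of the two minimizes its own criterion, whence
\begin{equation}
Q(\bt^\ast)\leq Q(\bth_{\phi_2})\simeq T^{\phi_2}(\bY,\bth_{\phi_2})
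\leq T^{\phi_2}(\bY,\bt^\ast)\simeq Q(\bt^\ast).\label{sandwich}
\end{equation}
It follows that
$T^{\phi_1}(\bY,\bth_{\phi_2})\simeq Q(\bth_{\phi_2})\simeq Q(\bt^\ast)=\|\bR\|^2$.

By (\ref{clt}) and the delta method for the logarithm, $\bR$ has a centered
normal limit with variance-covariance matrix
\[
\vartheta\bP\bD^{-1/2}\bS\bD^{-1/2}\bP
=\vartheta\bP(\bs I_M-\bD^{1/2}\one\one^T\bD^{1/2})\bP=\vartheta\bP.
\]
This limit is $\sqrt\vartheta$ times a standard normal vector in the range of
$\bP$, so its squared length is distributed as $\vartheta\chi^2_{M-M_0-1}$.
\end{proof}

It remains to estimate the design effect. The \emph{semi-parametric estimator}
of Alonso-Revenga et al.\ (2015, 2016) can be written as
\begin{equation}
\widetilde\vartheta_{n,N,\phi}=\frac{n}{M-1}\sum_{r=1}^M\frac{S_r^2}{p_r(\bth_\phi)},
\qquad S_r^2=\frac1{N-1}\sum_{\ell=1}^N(\widehat p_r^{(\ell)}-\widehat p_r)^2.
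\label{deff}
\end{equation}

\begin{theorem}
\label{Teq}For $N$ independent clusters of size $n$ satisfying (\ref{mom}) and
$H_0$, and all $\phi_1,\phi_2\in\Phi$,
\[
\frac{T^{\phi_1}(\bY,\bth_{\phi_2})}{\widetilde\vartheta_{n,N,\phi_2}}
\toL\chi^2_{M-M_0-1}.
\]
\end{theorem}

\begin{proof}
$S_r^2$ is the sample variance of independent variables in $[0,1]$ with mean
$\pi_r$ and variance $\vartheta_n\pi_r(1-\pi_r)/n$. Chebyshev's inequality,
applied to their average and to the average of their squares, shows that
$S_r^2$ tends in probability to this variance. Hence, for any
$\bs q\toP\bpi$,
\begin{equation}
\frac{n}{M-1}\sum_{r=1}^M\frac{S_r^2}{q_r}\toP
\frac{\vartheta_n}{M-1}\sum_{r=1}^M(1-\pi_r)=\vartheta_n.\label{cons}
\end{equation}
By Lemma \ref{L}(b) we may take $\bs q=\bp(\bth_{\phi_2})$. Theorem \ref{Tls}
and Slutsky's Theorem complete the proof.
\end{proof}

The original proof starts from the asymptotic normality of the residuals
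(Theorem 2.1 of Alonso-Revenga et al., 2016). That result has not been used
above, and it can now be deduced.

\begin{corollary}
\label{Cres}Under the assumptions of Theorem \ref{Tls}, for every
$\phi\in\Phi$,
\[
\sqrt m\,(\ph-\bp(\bth_\phi))\toL\mathcal{N}(\zero,\vartheta\bs V),\qquad
\bs V=\bS-\bS\bW(\bW^T\bS\bW)^{-1}\bW^T\bS.
\]
\end{corollary}

\begin{proof}
Put $\bs q=\bp(\bth_\phi)$ and $\bs e=\sqrt m\,\bD^{1/2}(\log\ph-\log\bs q)$.
Then $\bP\bs e=\bR$, and $\sqrt m\,(\widehat p_r-q_r)\simeq\sqrt{\pi_r}\,e_r$
by the mean value theorem. Theorem \ref{Tls} with $\phi_1(x)=\frac12(x-1)^2$
gives $\|\bs e\|^2\simeq m\sum_r(\widehat p_r-q_r)^2/q_r\simeq\|\bR\|^2$. By
Pythagoras' theorem, $\|\bs e-\bR\|^2=\|\bs e\|^2-\|\bR\|^2\toP0$. Therefore
$\sqrt m\,(\ph-\bs q)\toL\mathcal{N}(\zero,\vartheta\bD^{1/2}\bP\bD^{1/2})$.
The symmetric matrices $\bD^{1/2}\bP\bD^{1/2}$ and $\bs V$ are equal, because
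both have the quadratic form (\ref{ls}).
\end{proof}

\begin{remark}
The errors in (\ref{chain}) are relative errors, which is why consistency
without a rate is enough in (\ref{sandwich}). Neither $\bp(\bt)$ nor the
divergence is differentiated with respect to $\bt$, and $\phi''$ has to exist
only at $1$. The case $\phi_1\neq\phi_2$ takes no extra work, since $Q$ does
not depend on $\phi$. The dependence of $Q$ on the unknown $\bpi$ is harmless,
as $Q$ appears only in the proof.
\end{remark}

\section{Asymptotic Goodness-Of-Fit (GOF) distribution for unequal cluster
sizes\label{sec3}}

Now let there be $G$ fixed sizes $n_1,\dots,n_G$, with $N_g$ clusters of size
$n_g$, where $N=\sum_gN_g$ and
\begin{equation}
N_g/N\toP N_g^\ast\in(0,1],\qquad g=1,\dots,G.\label{prop}
\end{equation}
If the $N_g$ are random, independence and (\ref{mom}) are understood
conditionally on them. Let $\ph^{(g)}$ and $S_{g,r}^2$ be the relative
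frequencies and sample variances of Section \ref{sec2}, computed within the
$g$-th group. With $\bY$ the sum of all the tables, put
\[
m=\sum_{g=1}^Gn_gN_g,\qquad w_g=\frac{n_gN_g}{m},\qquad
\ph=\frac1m\bY=\sum_{g=1}^Gw_g\ph^{(g)}.
\]
The QM$\phi$E and (\ref{T}) are defined from these $\ph$ and $m$. The limits of
$m/N$ and $w_g$ are $\bar n=\sum_gN_g^\ast n_g$ and
$w_g^\ast=N_g^\ast n_g/\bar n$. For $n^\ast=\sum_gw_g^\ast n_g$, the design
effect and its \emph{semi-parametric estimator} are
\begin{align}
\vartheta_{n^\ast}&=1+(n^\ast-1)\rho^2=\sum_{g=1}^Gw_g^\ast\vartheta_{n_g}>0,
\nonumber\\
\widetilde\vartheta_{\widehat n^\ast,N,\phi}&=\sum_{g=1}^Gw_g\,\frac{n_g}{M-1}
\sum_{r=1}^M\frac{S_{g,r}^2}{p_r(\bth_\phi)}.\label{deff2}
\end{align}

\begin{theorem}
\label{Tuneq}For independent clusters of sizes $n_1,\dots,n_G$ satisfying
(\ref{mom}), (\ref{prop}) and $H_0$, and all $\phi_1,\phi_2\in\Phi$,
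\[
\frac{T^{\phi_1}(\bY,\bth_{\phi_2})}{\widetilde\vartheta_{\widehat n^\ast,N,\phi_2}}
\toL\chi^2_{M-M_0-1}.
\]
Moreover, $\sqrt N(\ph-\bp(\bth_{\phi_2}))\toL
\mathcal{N}(\zero,\frac{\vartheta_{n^\ast}}{\bar n}\bs V)$.
\end{theorem}

\begin{proof}
Suppose first that the $N_g$ are not random. The terms of
\[
\sqrt m\,(\ph-\bpi)=\sum_{g=1}^G\sqrt{w_g}\,\sqrt{n_gN_g}\,(\ph^{(g)}-\bpi)
\]
are independent, and (\ref{clt}) applies within each group. So (\ref{clt})
holds for the pooled table with $\vartheta=\vartheta_{n^\ast}$. Lemma
\ref{L}(b), together with (\ref{cons}) in each group, gives
$\widetilde\vartheta_{\widehat n^\ast,N,\phi_2}\toP\vartheta_{n^\ast}$. The two
assertions follow from Theorem \ref{Tls}, Corollary \ref{Cres} and Slutsky's
Theorem.

If the $N_g$ are random, choose $\varepsilon_N\to0$ such that
$\max_g|N_g/N-N_g^\ast|\leq\varepsilon_N$ with probability tending to one. Fix
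a bounded continuous function of either statistic. Among the finitely many
possible values of $(N_1,\dots,N_G)$ satisfying this inequality, select one for
which the conditional expectation of the function is farthest from its
asserted limit. The first case applies to the selected non-random sequence, so
this largest discrepancy tends to zero. Averaging over $(N_1,\dots,N_G)$ gives
the result.
\end{proof}

The second assertion is Theorem 3.1 of Alonso-Revenga et al.\ (2016). Taking
$\phi_1(x)=\frac12(x-1)^2$ and $\phi_1(x)=x\log x-x+1$ in the first gives the
two classical test-statistics, with $G=1$ covering equal sizes.

\begin{corollary}
Under the assumptions of Theorem \ref{Tuneq}, the \emph{chi-square} and
\emph{likelihood-ratio} GOF test-statistics
\[
X^2=m\sum_{r=1}^M\frac{(\widehat p_r-p_r(\bth_{\phi_2}))^2}{p_r(\bth_{\phi_2})},
\qquad
G^2=2m\sum_{r=1}^M\widehat p_r\log\frac{\widehat p_r}{p_r(\bth_{\phi_2})},
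\]
divided by $\widetilde\vartheta_{\widehat n^\ast,N,\phi_2}$, converge in
distribution to $\chi^2_{M-M_0-1}$.
\end{corollary}

\begin{remark}
The factor $2$ in $G^2$ is required; it is missing from Corollaries 2.5 and 3.4
in the arXiv version of Alonso-Revenga et al.\ (2016). The non-parametric
estimator of Brier (1980) is (\ref{deff2}) with $\widehat p_r^{(g)}$ in place of
$p_r(\bth_\phi)$. Since (\ref{cons}) allows $\bs q=\ph^{(g)}$, Theorem
\ref{Tuneq} holds with that estimator too.
\end{remark}

\section{Numerical example\label{sec4}}

The quantity $\|\bR\|^2$ has a familiar form for the independence model in a
$2\times2$ table. There $M=4$, $M_0=2$, and $\bP$ projects onto the line spanned
by $\bD^{-1/2}(1,-1,-1,1)^T$, so that
\[
\|\bR\|^2=m\left(\log\frac{\widehat p_{11}\widehat p_{22}}
{\widehat p_{12}\widehat p_{21}}\right)^{2}\Big/\sum_{i,j}\frac1{\pi_{ij}}.
\]
With $\bpi$ replaced by $\ph$, this is the squared standardized log odds ratio
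of Woolf (1955).

As an illustration, take the housing satisfaction data of Brier (1980),
reproduced in Table 4.1 of Alonso-Revenga et al.\ (2016), and merge
``satisfied'' with ``very satisfied'' in both variables. The pooled table is
$\bY=(18,6,32,40)^T$, with $m=96$ and odds ratio $3.75$. For
$\phi_2(x)=x\log x-x+1$ the fitted counts are $(12.5,11.5,37.5,34.5)^T$. Before
division by the design effect, $X^2=6.73$ and $G^2=7.00$. The value of
$\|\bR\|^2$ is $6.27$ when $\bpi$ is replaced by the observed proportions, and
$7.85$ when it is replaced by the fitted ones.

\end{document}
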